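\documentclass[a4paper]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\numberwithin{equation}{section}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\re}{\operatorname{Re}}

\allowdisplaybreaks

\begin{document}
\title{Large Nets of Neurons on a Complete Graph:\\ Convergence for Non-monotone Influence Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $N$ identical neurons on a complete graph. A neuron whose potential reaches $1$ is reset to $0$, and every other potential $x$ jumps to $x+f(x)$; the jumps preserve the order. Convergence to the stationary (splay) state is known for decreasing $f$. We show that large nets do not need this monotonicity. If $f''$ is bounded, $f>0$ on $[0,1)$, and $f$ has a zero of finite order at $1$, then for all large $N$ every configuration of distinct potentials converges exponentially fast to the stationary state. If also $f(x)\ge\varepsilon(1-x)$, $f'\ge-1/2$ and $|f''|\le M$, where $\varepsilon\le M\le1$, it is enough that $\varepsilon N\ge\ln(M/\varepsilon)+28$. For large $M/\varepsilon$ this bound is optimal up to the additive constant. When $f'(1)<0$, the rate of convergence per spike is $1+f'(1)+O(1/N)$.
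\end{abstract}

\section{Introduction}

Take $N\ge2$ identical neurons, each connected to all the others. The state of a neuron is its potential $x\in[0,1]$, which grows with unit speed. At $x=1$ the neuron fires: its potential is reset to $0$, and each of the other potentials jumps from $x$ to $W(x)=x+f(x)$. The function $f$ is called the influence function, or the phase response curve. Unless we say otherwise, we assume that
\begin{equation}\label{standing}
f''\text{ is bounded},\qquad \min_{[0,1]}(1+f')>0,\qquad f(0)\ge0,\qquad f(1)=0.
\end{equation}
Then neurons with distinct potentials never merge and keep their cyclic order. Neurons with equal potentials stay together forever, so we always start from distinct potentials.

We mostly use the distance to the threshold, $y=1-x$. Put
\[
g(y)=f(1-y),\qquad V(y)=y-g(y).
\]
A spike sends $y$ to $V(y)$, and $V$ is an increasing map of $[0,1]$ into itself with $V(0)=0$. Observed at the moments of spikes, the net has exactly one stationary state with distinct potentials. In this state the neurons fire in turn at equal intervals.

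The main theorem of Pirogov, Rybko, Pervushin and Petrova \cite[Theorem 4.1]{PRPP} states that the stationary state attracts all configurations exponentially fast, provided that $f''$ is bounded, $f(1)=0$ and
\[
\varepsilon(1-x)<f(x)<1-x,\qquad -1+\varepsilon<f'(x)<-\varepsilon .
\]
Our goal is to remove the condition $f'<-\varepsilon$. Theorem~\ref{main} does so for all $N$ above an explicit bound, and gives the asymptotically exact rate. The function $f$ may have any number of humps, and a single spike may stretch distances strongly. For large $N$ the theorem also replaces the condition $f>\varepsilon(1-x)$ by positivity on $[0,1)$ and a zero of finite order at $1$.

Some restrictions are unavoidable. Small nets can be unstable, and for $|f''|\le1$, $f'\ge-1/2$ our bound on $\varepsilon N$ is sharp up to an additive constant (Proposition~\ref{sharp}). A single zero of $f$ in $[0,1)$ can destroy the conclusion for all large $N$ (Proposition~\ref{zero} and Example~\ref{mobius}). As a complement, Theorem~\ref{weak} proves convergence at weak total coupling when $\ln W'$ is sufficiently convex; there $f(0)=0$ is allowed. We do not treat infinitely flat zeros at $1$, and we give no convergence theorem for a fixed $f$ with $f(0)=0$ as $N\to\infty$.

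The global theory of this model has mostly concerned monotone $f$. Mirollo and Strogatz \cite{MiS} proved synchronization for increasing responses. Mauroy and Sepulchre \cite{MS08} proved contraction for decreasing responses that are convex or concave; see also \cite[Theorem 1]{MSS}. Their work and \cite{PRPP} are the closest to ours. The paper \cite{MHMS} asks how far the behaviour of two neurons persists in larger nets, including nets with non-monotone response. The convergence theorems for the mean field equation \cite{MS13,CDRZ} also assume monotonicity, and \cite{CDRZ} names the non-monotone case as open. For other responses there are results on linear stability \cite{OTP}, on synchronization at weak coupling \cite{AW}, and on responses designed to stabilize the splay state \cite{GW,FW}. We know of no earlier global convergence theorem for a general positive $f$. The idea that perturbations of spike times evolve by averaging is familiar from inhibitory nets \cite{TW,JMT}. Here the averaging weights have both signs, and the main work is to control them along every trajectory.

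\section{The discrete time map and its fixed point}

Just after a spike the coordinates are $0<y_1<\dots<y_{N-1}<y_N=1$. The points $Y=(y_1,\dots,y_{N-1})$ fill an open simplex $\Y$, on which we use the $l_\infty$ norm. Just after the next spike the configuration is $TY$, where
\begin{equation}\label{map}
(TY)_k=V(y_{k+1}-y_1),\qquad 1\le k\le N-1.
\end{equation}
The map $T:\Y\to\Y$ is a diffeomorphism onto its image, its derivative is bounded, and
\begin{equation}\label{jac}
|\det DT(Y)|=\prod_{k=1}^{N-1}V'(y_{k+1}-y_1).
\end{equation}

We take one fact from \cite[Theorem 2.1]{PRPP}: if $V$ is continuous, strictly increasing and maps $(0,1)$ into itself, then $T$ has a unique fixed point $Y^*$ in $\Y$. Put $\tau=y_1^*$ and $w_j=y^*_{j+1}-\tau$. Then
\begin{equation}\label{stat}
w_0=0,\qquad V(w_j)=w_{j-1}+\tau\quad(1\le j\le N-1),\qquad w_{N-1}=1-\tau.
\end{equation}
Conversely, an increasing solution of \eqref{stat} with $\tau>0$ gives the fixed point. We measure the rate of global convergence by
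\[
r_N=\limsup_{n\to\infty}\Bigl(\,\sup_{Y\in\Y}\|T^nY-Y^*\|\Bigr)^{1/n}.
\]
Thus $r_N<1$ means exponential convergence, uniformly in the initial state.

We call $Y^*$ \emph{unstable} if $DT(Y^*)$ has an eigenvalue of modulus greater than $1$. By the centre-stable manifold theorem \cite[Theorem III.7]{Sh}, the points whose orbits stay near $Y^*$ then lie on a $C^1$ submanifold of positive codimension. Preimages of null sets under $T$ are null. So in the unstable case almost no trajectory converges to $Y^*$.

\begin{lemma}\label{char}
Let $c_0=1$, $c_j=V'(w_1)\cdots V'(w_j)$ and $F(s)=\sum_{j=0}^{N-1}c_je^{-js}$. If $F$ has a zero with $\re s>0$, then $Y^*$ is unstable.
\end{lemma}

\begin{proof}
Put $\lambda=e^s$, $u_1=1$ and $u_{k+1}=1+\lambda u_k/V'(w_k)$. By induction $c_k\lambda^{-k}u_{k+1}=\sum_{j\le k}c_j\lambda^{-j}$, so $u_N=0$. The equalities $V'(w_k)(u_{k+1}-u_1)=\lambda u_k$ now say that $\lambda$ is an eigenvalue of $DT(Y^*)$.
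\end{proof}

Now take any trajectory $Y(n)=T^nY$. Let $\tau_n=y_1(n)$ be the time between spikes $n$ and $n+1$. Follow the neuron that emits spike $m$, and let $\xi_i$ be its coordinate just before spike $m+i$. It fires again at spike $m+N$, so
\begin{equation}\label{xi}
\xi_1=1-\tau_m,\qquad \xi_{i+1}=V(\xi_i)-\tau_{m+i},\qquad \xi_N=0 .
\end{equation}
We put
\[
a_0=0,\qquad a_i=V'(\xi_i)\quad(1\le i\le N-1),\qquad A_i=\prod_{l=i+1}^{N-1}a_l .
\]
These quantities depend on $m$ and $Y$. A dot will denote the derivative with respect to $Y$ along a unit vector.

\begin{lemma}\label{var}
{\rm 1)} For a real number $b$ define $d_0=0$ and $d_{n+1}=bd_n+\dot\tau_n$. Then for all $m\ge0$
\begin{equation}\label{rec}
d_{m+N}=\sum_{i=0}^{N-1}(b-a_i)A_i\,d_{m+i}.
\end{equation}
{\rm 2)} If $|\dot\tau_n|\le C\rho^n$ for all $n$, all $Y\in\Y$ and all directions, then $r_N\le\rho$.
\end{lemma}

\begin{proof}
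Differentiation of \eqref{xi} gives $\sum_{i=0}^{N-1}A_i\dot\tau_{m+i}=0$. Substitute $\dot\tau_n=d_{n+1}-bd_n$ and use $A_{N-1}=1$ and $A_{i-1}=a_iA_i$. This gives \eqref{rec}.

For 2), integrate along the segment from $Y^*$ to $Y$, which lies in $\Y$. We get $|\tau_n-\tau|\le C\rho^n$. By \eqref{map},
\[
|y_k(n+1)-y_k^*|\le\max V'\cdot\bigl(|y_{k+1}(n)-y_{k+1}^*|+|\tau_n-\tau|\bigr).
\]
Downward induction on $k$, starting from $y_N=1$, finishes the proof.
\end{proof}

For each fixed $n$, the number $d_n$ is bounded uniformly in $Y$ and in the direction. It will therefore be enough to study \eqref{rec} for $m\ge N$.

If $f\ge0$, there are simple bounds in terms of the iterates $v_i=V^i(1)$:
\begin{equation}\label{apriori}
\xi_i\le v_{i-1},\qquad \tau_n+\dots+\tau_{n+k-1}\le y_k(n)\le v_{N-k}\quad(n\ge N,\ 1\le k\le N).
\end{equation}
The first and the last follow from the monotonicity of $V$. The middle one holds because spikes can only bring the $k$th neuron closer to the threshold.

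\begin{remark}
If $f'\le-\varepsilon$, the usual argument for averaging processes gives $r_N\le1-\varepsilon$ for every $N$. For a tangent vector $u$ put $u_N=0$ and use the norm $\max_ku_k-\min_ku_k$. The vector $(u_k-u_1)_{k=1}^N$ has a zero entry. The map $DT$ multiplies its entries by numbers in $[0,1-\varepsilon]$ and relabels them, so it contracts this norm by the factor $1-\varepsilon$. The $l_\infty$ norm, used in \cite{PRPP}, need not contract in one step: for $V(y)=ay$ and $N\ge3$ the $l_\infty$ norm of $DT$ is $2a$.
\end{remark}

\section{Weak $\boldsymbol{f(x)}$ with convex derivative}

In this section $\|f'\|$ and $\|f''\|$ are the supremum norms on $[0,1]$.

\begin{theorem}\label{weak}
Let $f\in C^3[0,1]$ satisfy \eqref{standing}, and let
\[
N\|f'\|\le\tfrac14,\qquad \beta:=\min_{[0,1]}\,(\ln W')''>7N\|f'\|\,\|f''\| .
\]
Then for every $Y\in\Y$ the trajectory $T^nY$ converges to $Y^*$ exponentially fast.
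\end{theorem}

\begin{proof}
As coordinates we use the potentials just before a spike, $x_k=1-y_{N+1-k}+y_1$. They satisfy $0<x_1<\dots<x_N=1$, and $T$ becomes
\[
\tilde x_1=1-W(x_{N-1}),\qquad \tilde x_{k+1}=W(x_k)+\tilde x_1 .
\]
Let $z_1=x_1$, $z_k=x_k-x_{k-1}$ for $2\le k\le N$, and $z_{N+1}=z_1$. Then $\tilde z_2=W(x_1)$, and $\tilde z_{k+1}=W(x_k)-W(x_{k-1})$ for $2\le k\le N$.

At the fixed point $z^*_{k+1}=z_1^*+f(x_k^*)$ for $1\le k\le N$. So the stationary gaps differ by at most $\|f'\|$. Their mean is $1/N$, hence each is at least $3/(4N)$. For $1\le k\le N-1$ the numbers $p_k=1/z^*_{k+1}-1/z^*_{k+2}$ therefore satisfy
\begin{equation}\label{pk}
|p_k|=\frac{|f(x^*_{k+1})-f(x^*_k)|}{z^*_{k+1}z^*_{k+2}}\le\frac43N\|f'\| .
\end{equation}

We use Volterra's function from population dynamics,
\[
L(x)=\sum_{k=1}^N\Bigl(\frac{z_k}{z_k^*}-1-\ln\frac{z_k}{z_k^*}\Bigr)\ge0 .
\]
Put $\Phi(x,x')=\ln\int_0^1W'(x_t)\,dt$, where $x_t=(1-t)x+tx'$. Up to an affine function of $x$, the difference $\Delta(x)=L(x)-L(\tilde x)$ equals
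\begin{equation}\label{Delta}
\ln\frac{W(x_1)}{x_1}+\sum_{k=1}^{N-1}\Phi(x_k,x_{k+1})-\sum_{k=1}^{N-1}p_kW(x_k).
\end{equation}

The first term is convex. Indeed, $W(x)/x=W(0)/x+\int_0^1W'(tx)\,dt$ with $W(0)\ge0$, and sums and integrals of log-convex functions are log-convex. Next, let $\varphi=\ln W'$ and $u_t=(1-t)u+tu'$. The second derivative of $\Phi$ along $(u,u')$ is
\[
\mathbf E\bigl[\varphi''(x_t)u_t^2\bigr]+\mathbf{Var}\bigl[\varphi'(x_t)u_t\bigr],
\]
where $t\in[0,1]$ has density proportional to $W'(x_t)$. Since $\|f'\|\le1/8$, this density is at least $7/9$. Also $\int_0^1u_t^2\,dt\ge u^2/4$. So this second derivative is at least $\frac7{36}\beta u^2$. By \eqref{pk} and \eqref{Delta}, the Hessian of $\Delta$ is at least $\frac7{36}\beta-\frac43N\|f'\|\|f''\|>0$ times the identity.

Both $\Delta$ and its gradient vanish at $x^*$, because $x^*$ is a fixed point and a minimum of $L$. Hence $\Delta(x)\ge c\|x-x^*\|^2$ with $c>0$. The trajectory stays in the set $\{L\le L(x(0))\}$, which is compact in the open simplex. On this set $L\le C\|x-x^*\|^2$. Thus $L$ decreases geometrically, and so does $\|x-x^*\|^2\le L/c$.
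\end{proof}

\begin{example}
Let $f(x)=hx(1-x)^2$ with $0<Nh\le1/8$. This function is continuous on the circle, rises on $[0,1/3]$ and then falls. We have $\|f'\|=h$, $\|f''\|=4h$ and
\[
\beta\ge\frac{6h}{1+h}-\frac{16h^2}{(1-h/3)^2}>4h>28Nh^2 .
\]
So Theorem~\ref{weak} applies.
\end{example}

\section{General case of positive function $\boldsymbol{f(x)}$}

We now allow any shape of $f$ subject to the following conditions:
\begin{itemize}
\item[(i)] $f(x)>0$ for $0\le x<1$;
\item[(ii)] $1+f'\ge\mu$ on $[0,1]$, where $0<\mu\le1$;
\item[(iii)] $|f''|\le M$ on $[0,1]$;
\item[(iv)] $f(1)=0$, and for some $q\ge0$ the ratio $-f'(x)/(1-x)^q$ lies between two positive constants for $x$ near $1$.
\end{itemize}
Given (i) and $f(1)=0$, condition (iv) holds for every $f$ that is real analytic on $[0,1]$, and for every smooth $f$ that is not infinitely flat at $1$. The case $q=0$ means that $f'(1)<0$. Under (i) this is equivalent to $f(x)\ge\varepsilon(1-x)$ for some $\varepsilon>0$.

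\begin{theorem}\label{main}
Under conditions {\rm(i)--(iv)} the following statements hold.
\begin{itemize}
\item[\rm 1)] There is $N_0=N_0(f)$ such that $r_N<1$ for all $N\ge N_0$. Thus all configurations of $N\ge N_0$ distinct potentials converge to the stationary state, uniformly and exponentially fast.
\item[\rm 2)] Let $f(x)\ge\varepsilon(1-x)$, where $0<\varepsilon\le\min(1/2,M)$. Then $r_N<1$ whenever
\begin{equation}\label{threshold}
\varepsilon N\ge\ln\frac M\varepsilon+\frac{2M+12}{\mu}.
\end{equation}
\item[\rm 3)] If $f'(1)<0$, then $r_N=1+f'(1)+O(1/N)$ as $N\to\infty$.
\end{itemize}
\end{theorem}

For $q=0$ we use \eqref{rec} with $b=V'(0)$, which makes all the coefficients small. For $q>0$ we use $b=1$ and the next lemma. It is Doeblin's argument, adapted to allow a small negative mass.

\begin{lemma}\label{doeblin}
For $\theta\in(0,1/4)$ and $\gamma\in(0,1)$ there are positive $\zeta,c,C,N_1$ with the following property. Let $N\ge N_1$, $H=\lfloor\theta N\rfloor$ and
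\[
u_{m+N}=\sum_{i=0}^{N-1}P_{m,i}\,u_{m+i}\qquad(m\ge0).
\]
Suppose that for every $m$
\[
\sum_iP_{m,i}=1,\qquad\sum_i\max(-P_{m,i},0)\le\zeta,\qquad P_{m,i}\ge\frac{2\gamma}{H+1}\quad(H\le i\le2H).
\]
Then the oscillation $\osc_m$ of $u_m,\dots,u_{m+N-1}$ is at most $Ce^{-cm/N}\osc_0$.
\end{lemma}

\begin{proof}
After an affine change, $0\le u_n\le1$ for $n<N$. Let $\hat P_{m,\cdot}$ be the positive part of $P_{m,\cdot}$, normalized to have sum $1$. For $\zeta\le1$ we have $\sum_i|P_{m,i}-\hat P_{m,i}|\le2\zeta$, and $\hat P_{m,i}\ge\gamma/(H+1)$ for $H\le i\le2H$. Consider the Markov chain that jumps from $m+N$ to $m+i$ with probability $\hat P_{m,i}$ and stops on entering $[0,N)$. Let $\hat u_n\in[0,1]$ be the expected value of $u$ at the stopping point, for the chain started at $n$.

Put $s=\lceil8/\theta\rceil$ and let $n<(s+1)N$. The chain makes at most $2s$ jumps of length at least $N/2$. Each jump is that long with conditional probability at least $\gamma$. So the expected number of jumps is at most $E=2s/\gamma$. Summing the errors along the path gives
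\[
|u_n-\hat u_n|\le2\zeta EU,\qquad\text{where }U=\max_{l<(s+1)N}|u_l| .
\]
If $\zeta\le1/(4E)$, it follows that $U\le2$ and $|u_n-\hat u_n|\le4\zeta E$.

Now let $sN\le n<(s+1)N$. The chain makes at least $s$ jumps. The law of its position after $s$ jumps is at least $\gamma^s$ times the law of $n-s(N-H)+\Sigma$, where $\Sigma$ is a sum of $s$ independent variables uniform on $\{0,\dots,H\}$.

For large $N$ and every integer $x\in[sH/4,3sH/4]$ we have $\mathbf P(\Sigma=x)\ge c_1/N$, with $c_1=c_1(\theta)>0$. Indeed, we may choose the first $s-1$ summands freely within $H/(4s)$ of $x/s$, and the value needed for the last one then lies in $[0,H]$. Since $sH/2\ge2N$, the intervals $n-s(N-H)+[sH/4,3sH/4]$ have at least $N$ integers in common as $n$ varies. So the $N$ laws have a common part of mass at least $\gamma_1=\gamma^sc_1$, and the corresponding values $\hat u_n$ differ by at most $1-\gamma_1$.

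Choose $\zeta$ so that also $8\zeta E\le\gamma_1/2$. We have shown that $\osc_{sN}\le(1-\gamma_1/2)\osc_0$, and that $\osc_m\le4\osc_0$ for $m\le sN$. Iteration proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Write $\sigma=g'(0)$ and $\alpha=V'(0)=1-\sigma=1+f'(1)$. Note that $|(\ln V')'|\le M/\mu$. All estimates below are uniform in $Y\in\Y$ and $m\ge N$.

\medskip
\emph{Part 3).} Choose $\varepsilon\in(0,1)$ with $g(y)\ge\varepsilon y$, and put $K=e^{M/(\mu\varepsilon)}$. Then $V(y)\le(1-\varepsilon)y$, so $\sum_iv_i\le1/\varepsilon$. Since $|\ln(V'(y)/\alpha)|\le My/\mu$, we obtain
\[
A_i\le K\alpha^{N-1-i},\qquad v_i\le\max\,(V^i)'\le K\alpha^i .
\]
For $i\ge1$ we have $|\alpha-a_i|\le M\xi_i\le MK\alpha^{i-1}$. So for $b=\alpha$ every coefficient in \eqref{rec} has modulus at most $K_1\alpha^N$, where $K_1\ge1$ depends only on $f$.

Put $\rho=\alpha(2K_1/\sigma)^{1/N}$. For large $N$ we have $\rho\le1-\sigma/2$, and hence $K_1\alpha^N\sum_{i\ge0}\rho^i\le\rho^N$. By induction $|d_n|\le C\rho^n$, and Lemma~\ref{var} gives $r_N\le\rho$.

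In the other direction, \eqref{jac} and \eqref{apriori} give $|\det DT(Y(n))|\ge\alpha^{N-1}/K$ for $n\ge N$. As $T$ is injective, the volume of $T^n\Y$ is at least $c\,(\alpha^{N-1}/K)^n$. This set lies in a cube of dimension $N-1$ and side $2\sup_Y\|T^nY-Y^*\|$. Hence $r_N\ge\alpha K^{-1/(N-1)}$. This proves 3), and also 1) for $q=0$.

\medskip
\emph{Part 2).} We show that \eqref{threshold} implies
\begin{equation}\label{half}
\sum_{i=0}^{N-1}|\alpha-a_i|A_i\le\frac12 .
\end{equation}
Then \eqref{rec} gives $|d_n|\le C2^{-n/N}$, and Lemma~\ref{var} applies. Put
\[
\kappa=\frac M\varepsilon\ge1,\quad \nu=\frac\sigma\varepsilon\ge1,\quad \delta=\frac{\sigma}{2M}\ge\frac1{2\kappa},\quad J=\Bigl\lceil\frac1\varepsilon\Bigr\rceil\le\frac{3}{2\varepsilon},\quad R=\frac{2M+12}\mu .
\]
By \eqref{apriori} and \eqref{threshold}, the sum of any $J$ consecutive $\tau_n$ with $n\ge N$ is at most
\begin{equation}\label{eta}
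\eta:=e^{-\varepsilon(N-J)}\le e^{-10}/\kappa .
\end{equation}

We have $\xi_{i+1}\le(1-\varepsilon)\xi_i$. Let $I\ge0$ be the number of indices with $\xi_i>\delta$, and let $k=N-1-I$. Since $\xi_i\le e^{-\varepsilon(i-1)}$, we have $\varepsilon(I-1)\le\ln2\kappa$, and so $\varepsilon k\ge R-2$. Thus
\[
X:=\frac{\sigma k}2\ge\nu X_0,\qquad X_0:=\frac{M+6}\mu-1\ge5 .
\]

\emph{a) Spikes received near the threshold.} For $y\le\delta$ we have $|V'(y)-\alpha|\le My\le\sigma/2$. With $\beta=1-\sigma/2\ge1/2$ this gives $V'(y)\le\beta$ and $V(y)\le\beta y$. For $i=I+1+l$, where $0\le l<k$, we get $|\alpha-a_i|\le\frac\sigma2\beta^l$ and $A_i\le\beta^{k-1-l}$. Therefore
\begin{equation}\label{inner}
\sum_{i>I}|\alpha-a_i|A_i\le X\beta^{k-1}\le2Xe^{-X}\le10e^{-5},\qquad A_I\le e^{-X}.
\end{equation}
If $I=0$, this already proves \eqref{half}. From now on $I\ge1$.

\emph{b) The logarithmic derivative of $g$.} Let $\omega=|g'|/g$. For $\delta<y\le1/2$ take $r=\sqrt{\delta y}$. Since $g(y\pm r)\ge0$, Taylor's formula gives $|g'(y)|\le g(y)/r+Mr/2$. Hence $\omega(y)\le(1/\delta+\kappa/2)\sqrt{\delta/y}$. For $y>1/2$ we use $|g'(y)-g(y)/y|\le My/2$, which gives $\omega(y)\le2+\kappa/2$. Thus
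\[
\omega(y)\le\tfrac52\kappa\bigl(\sqrt{\delta/y}+\mathbf 1_{\{y>1/2\}}\bigr),\qquad\delta<y\le1 .
\]
Each interval $(e^h\delta,e^{h+1}\delta]$, $h=0,1,\dots$, contains at most $J$ of the points $\xi_i$, and their indices are consecutive. The same is true of $(1/2,1]$. Since $\frac52\bigl(1+\sum_he^{-h/2}\bigr)<9$, we obtain
\begin{equation}\label{omega}
\sum_{i=1}^I\omega(\xi_i)\le9\kappa J,\qquad
\sum_{l=1}^{I-1}\int_{\xi_{l+1}}^{V(\xi_l)}\omega(y)\,dy\le9\kappa\eta<\ln2 .
\end{equation}
For the second sum, note that the $l$th segment has length $\tau_{m+l}$. On it $\sqrt{\delta/y}\le\sqrt{\delta/\xi_{l+1}}$, and it meets $(1/2,1]$ only if $\xi_l>1/2$. Then apply \eqref{eta} to each group of consecutive indices.

\emph{c) Spikes received far from the threshold.} We use a bounded distortion argument with the weight $g$. Since $g(V(y))=V(y)-V(V(y))$, the ratio $g(V(y))/g(y)$ is a value of $V'$ on the segment $[V(y),y]$, whose length is $g(y)$. Hence
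\[
a_l\le e^{Mg(\xi_l)/\mu}\,\frac{g(V(\xi_l))}{g(\xi_l)} .
\]
Multiply these inequalities for $i\le l\le I$. We have $\sum_lg(\xi_l)\le\sum_l(\xi_l-\xi_{l+1})\le1$. By \eqref{omega}, the product of the ratios $g(V(\xi_l))/g(\xi_{l+1})$ over $i\le l<I$ is at most $2$. Finally, $V(\xi_I)\le\delta+\eta\le2\delta$, so $g(V(\xi_I))\le2\sigma\delta+2M\delta^2=3\sigma\delta$. Together with \eqref{inner} this gives
\[
A_{i-1}\le6e^{M/\mu-X}\,\frac{\sigma\delta}{g(\xi_i)},\qquad1\le i\le I .
\]
Put $Q=6\mu^{-1}e^{M/\mu-X}$. As $g(\xi_1)\ge\varepsilon\delta$, the term $i=0$ of \eqref{half} is at most $Q\nu$. For the other terms we use $A_i\le A_{i-1}/\mu$, $|\alpha-a_i|\le\sigma+|g'(\xi_i)|$ and $\sum_{i\le I}1/\xi_i\le1/(\varepsilon\delta)$:
\[
\sum_{i=1}^I|\alpha-a_i|A_i\le Q\sigma\delta\Bigl(\frac{\sigma}{\varepsilon^2\delta}+9\kappa J\Bigr)\le\frac{31}4Q\nu^2 .
\]
Now $\nu^2e^{-\nu X_0}\le e^{-X_0}$, so $Q\nu^2\le6\mu^{-1}e^{1-6/\mu}\le6e^{-5}$. The whole sum in \eqref{half} is therefore at most $\bigl(10+6\cdot\frac{35}4\bigr)e^{-5}<1/2$.

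\medskip
\emph{Part 1) for $q>0$.} Here $c,C$ are positive constants depending only on $f$, the sign $\asymp$ means equality up to such factors, and $N$ is large. By (iv), $g'(y)\asymp y^q$ and $g(y)\asymp y^{q+1}$ on some interval $(0,\delta_0]$. By (i), $v_i\to0$. Hence $v_{i+1}^{-q}-v_i^{-q}\asymp1$, and $v_i\asymp(i+1)^{-1/q}$. Fix $i_0$ with $v_{i_0-1}\le\delta_0$. Then \eqref{apriori} gives
\begin{equation}\label{upper}
0\le1-a_i\le C/i\qquad(i\ge i_0).
\end{equation}

For a lower bound, consider the lags $\ell_i=v_{i-1}-\xi_i\ge0$. They satisfy
\[
\ell_1=\tau_m,\qquad \ell_{i+1}=V(v_{i-1})-V(\xi_i)+\tau_{m+i}.
\]
The map $V$ is Lipschitz, and $V'\le1$ on $[0,\delta_0]$. So only the first $i_0$ steps can amplify a lag. By \eqref{apriori}, for $i\le N/2$,
\[
\ell_i\le C(\tau_m+\dots+\tau_{m+i-1})\le Cv_{N-i}\le CN^{-1/q}.
\]
Therefore there is $\theta\in(0,1/4)$, depending only on $f$, such that $\xi_i\ge v_{i-1}/2$ for $i\le2\theta N$. With $H=\lfloor\theta N\rfloor$ we get
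\begin{equation}\label{lower}
1-a_i\ge c/i\qquad(i_0\le i\le2H).
\end{equation}

Take $b=1$ in \eqref{rec}. The coefficients $P_i=(1-a_i)A_i$ telescope to the sum $1$, and they are nonnegative for $i\ge i_0$. By \eqref{upper} and \eqref{lower},
\[
\sum_{i<i_0}|P_i|\le CA_{i_0}\le C\prod_{i_0<l\le2H}\Bigl(1-\frac cl\Bigr)\le CN^{-c},
\]
and for $H\le i\le2H$
\[
P_i\ge\frac ci\prod_{H<l<N}\Bigl(1-\frac Cl\Bigr)\ge\frac{c'}{H+1},
\]
where $c'>0$ does not depend on $N$. So for large $N$, Lemma~\ref{doeblin} applies to $u_n=d_{n+N}$. It shows that $\dot\tau_n=d_{n+1}-d_n$ decays exponentially, uniformly in $Y$ and in the direction. Lemma~\ref{var} gives $r_N<1$.
\end{proof}

\begin{remark}
Parts 1) and 3) extend to functions that change sign. Suppose that $f(1)=-h<0\le f(0)$ and that $f(x)>f(1)$ for $x<1$. Keep (ii), (iii) and the condition on $f'$ in (iv). After one step all $y_k$ exceed $h$. In the coordinates $(y_k-h)/(1-h)$ the map again has the form \eqref{map}, with $g(y)$ replaced by $\bigl(g((1-h)y)-g(0)\bigr)/(1-h)$. The new influence function satisfies (i)--(iv) and has the same derivative at $1$.
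\end{remark}

It remains to show how far the assumptions are needed. For $M\le1$ and $\mu=1/2$, condition \eqref{threshold} follows from $\varepsilon N\ge\ln(M/\varepsilon)+28$. The next statement shows that only the constant can be improved here.

\begin{proposition}\label{sharp}
There is an absolute constant $C_0$ with the following property. Let $M\le1$ and
\[
C_0\le\varepsilon N\le\ln(M/\varepsilon)-C_0 .
\]
Then $Y^*$ is unstable for some smooth $f$ with $f(x)\ge\varepsilon(1-x)$, $f(1)=0$, $f'\ge-1/2$ and $|f''|\le M$.
\end{proposition}

\begin{proof}
For a function $G(w)\ge w$ on $[0,\infty)$ and for $\re s>0$ put
\[
\chi_G(s)=\int_0^\infty\exp\Bigl(-s\int_0^w\frac{dx}{1+G(x)}\Bigr)\frac{dw}{(1+G(w))^2}.
\]
If $G=5$ on $(0,1)$ and $G(w)=w$ for $w\ge1$, then
\[
6s\,\chi_G(s)=1-e^{-s/6}+\frac{3s}{s+1}\,e^{-s/6}.
\]
Replace $s$ by $s+12\pi\mathrm ik$ and let the integer $k$ grow. The right side tends to $1+2e^{-s/6}$, which vanishes at $6\ln2+6\pi\mathrm i$. By Hurwitz's theorem, $\chi_G$ has a zero with $\re s>0$. By dominated convergence and Hurwitz's theorem again, the same holds for some smooth $G$ with
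\[
G(0)=0,\qquad w\le G(w)\le5\ \text{ on }[0,1],\qquad G(w)=w\ \text{ on }[1,\infty).
\]
Fix this $G$. The hypothesis gives $\varepsilon\le e^{-2C_0}$. So by taking $C_0$ large we make $\varepsilon$ small and $\varepsilon N$ large. In particular $\varepsilon|G'|\le1/2$.

Define $p_0=0$ and $p_j-\varepsilon G(p_j)=p_{j-1}+\varepsilon$. Put
\[
\Lambda=p_{N-1}+\varepsilon,\qquad g(y)=\varepsilon G(\Lambda y)/\Lambda .
\]
Then $g(0)=0$, $g(y)\ge\varepsilon y$ and $g'\le1/2$. The numbers $w_j=p_j/\Lambda$ and $\tau=\varepsilon/\Lambda$ solve \eqref{stat}. From $G(w)\le w+5$ we get $(1-\varepsilon)(p_j+6)\le p_{j-1}+6$. Since $\varepsilon^2N\le\varepsilon\ln(1/\varepsilon)\le1$, it follows that
\[
\Lambda\le6(1-\varepsilon)^{-N}\le6e^{\varepsilon N+1}\le6e^{1-C_0}M/\varepsilon .
\]
Hence $|g''|\le\varepsilon\Lambda\max|G''|\le M$ for large $C_0$.

The sequence $p_j$ is the implicit Euler approximation to the solution of $p'=1+G(p)$, $p(0)=0$. So, as $\varepsilon\to0$ and $\varepsilon j\to t$,
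\[
c_j=\prod_{l=1}^j\bigl(1-\varepsilon G'(p_l)\bigr)\longrightarrow\exp\Bigl(-\int_0^tG'(p(t'))\,dt'\Bigr)=\frac1{1+G(p(t))}.
\]
The $c_j$ are uniformly bounded, because all factors with $l\ge1/\varepsilon$ equal $1-\varepsilon$. Therefore, as $\varepsilon\to0$ and $\varepsilon N\to\infty$,
\[
\varepsilon F(\varepsilon s)\longrightarrow\int_0^\infty\frac{e^{-st}\,dt}{1+G(p(t))}=\chi_G(s),
\]
locally uniformly in $\re s>0$. Hurwitz's theorem and Lemma~\ref{char} finish the proof.
\end{proof}

\begin{proposition}\label{zero}
Let $f\ge0$ be real analytic on $[0,1]$, satisfy \eqref{standing}, and have $f'(1)<0$. If $f$ vanishes somewhere in $(0,1)$, then $Y^*$ is unstable for all large $N$.
\end{proposition}

\begin{proof}
Choose $\mu$ and $M$ as in (ii) and (iii). Let $\bar y$ be the smallest positive zero of $g$. Then $g(y)\sim K(\bar y-y)^r$ as $y\uparrow\bar y$, with $K>0$ and $r\ge2$. In \eqref{stat} put $z_0=\tau$ and $z_j=w_j-w_{j-1}=\tau+g(w_j)$. As $z_j\ge\tau$, we have $\tau\le1/N$. The ratio $z_{j-1}/z_j$ is a value of $V'$ on $[w_{j-1},w_j]$. Hence
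\begin{equation}\label{Theta}
c_j=\Theta_j\,\tau/z_j,\qquad\Theta_0=1,\qquad|\ln\Theta_j-\ln\Theta_l|\le\frac M\mu|w_j-w_l| .
\end{equation}
Put $\gamma=r/(r-1)>1$ and $S=\tau^{-1/(\gamma+1)}$, so that $S\to\infty$ as $N\to\infty$.

Fix a small $h>0$, and let $j_h$ be the first index with $w_j>\bar y-h$. On $[0,\bar y-h]$ we have $g(y)\ge\varepsilon_hy$ for some $\varepsilon_h>0$. So $z_j\ge\varepsilon_h\tau(1+\varepsilon_h)^{j-1}$ for $1\le j<j_h$. It follows that $j_h=O(\ln S)$ and that $\sum_{j<j_h}c_j$ is bounded in $N$.

Let $D_j=\bar y-w_j$. Since $V(\bar y)-V(w_j)=D_{j-1}-\tau$, the number $D_{j_h}$ lies between $(h-\tau)/\max V'$ and $h$. For $j>j_h$, as long as $\tau\le hD_{j-1}^r$, we have $D_j>0$ and
\[
z_j=D_{j-1}-D_j=(K+o_h(1))D_j^r,\qquad D_j^{1-r}-D_{j-1}^{1-r}=(r-1)K+o_h(1).
\]
Here $o_h(1)\to0$ as $h\to0$, uniformly in $j$ and $N$. For large $N$ these relations persist by induction up to $j=S\ln^2S$, because $(S\ln^2S)^{-\gamma}\gg\tau$. All these indices are less than $N-1$, since $w_j<\bar y<w_{N-1}$.

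We draw two conclusions. First, $\sum_{j_h\le j<\sqrt S}c_j=O(\tau S^{(\gamma+1)/2})\to0$. Second, since $h$ is arbitrary, $w_j\to\bar y$ and $z_j\sim K'j^{-\gamma}$ uniformly for $\sqrt S\le j\le S\ln^2S$, with a constant $K'>0$.

Now split the sum $F(s/S)$ at $j=\sqrt S$ and at $j=S\ln^2S$. Every sequence of values $N\to\infty$ has a subsequence along which the three parts converge, locally uniformly in $\re s>0$. The first part tends to a constant $B_0\ge1$. By \eqref{Theta}, the second is asymptotic to a constant times a Riemann sum for $\int_0^\infty t^\gamma e^{-st}dt$, and it tends to $B_1s^{-\gamma-1}$ with $B_1>0$. The third tends to $0$, since $c_j\le e^{M/\mu}$. The limit $B_0+B_1s^{-\gamma-1}$ has a zero with $\arg s=\pi/(\gamma+1)<\pi/2$. Hurwitz's theorem and Lemma~\ref{char} give the result.
\end{proof}

Together with Theorem~\ref{main}, this gives an exact criterion for real analytic $f\ge0$ that satisfy \eqref{standing} and $f(0)>0>f'(1)$. All trajectories of all large nets converge to the stationary state if and only if $f$ has no zero in $(0,1)$. Our last example shows that positivity at the endpoint $0$ cannot be omitted from (i) either.

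\begin{example}\label{mobius}
Let $W(x)=\lambda x/(1+(\lambda-1)x)$ with $\lambda>1$. Conditions (ii)--(iv) hold and $f>0$ on $(0,1)$, but $f(0)=0$. The map $V$ is fractional linear, so
\[
V(y)-V(y')=(y-y')\sqrt{V'(y)V'(y')},\qquad V'(0)V'(1)=1 .
\]
By \eqref{stat}, $V$ cyclically permutes the lengths of the $N$ intervals into which $w_1,\dots,w_{N-1}$ cut $[0,1]$. Multiplying over these intervals gives $\prod_{j=1}^{N-1}V'(w_j)=1$, that is, $|\det DT(Y^*)|=1$. Suppose that $r_N<1$. Then $|\det DT(Y(n))|$ tends to $1$ uniformly and exponentially fast, so the volume of $T^n\Y$ stays bounded away from $0$. This contradicts the fact that $T^n\Y$ shrinks to a point. Hence the conclusion $r_N<1$ fails for every $N$.
\end{example}

\end{document}
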